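\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{setting}{Setting}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\C}{\mathcal C}
\newcommand{\ep}{\varepsilon}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Id}{\operatorname{Id}}
\numberwithin{equation}{section}

\begin{document}

\title{Smooth optimal transport with densely discontinuous Kantorovich potentials on a globally hyperbolic spacetime}
\author{Claude}
\date{Autonomous unpublished manuscript}
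\maketitle

\begin{abstract}
\noindent
For the cost $c_2(x,y)=(\tau(y)-\tau(x)-d(x,y))^2$ on a globally hyperbolic spacetime, Metsch proved that weak Kantorovich potentials are locally semiconvex on an open set of full $\mu$-measure if the source $\mu$ is absolutely continuous and its support is disjoint from that of the target $\nu$. We show that this fails for overlapping supports in every such spacetime. There are strictly timelike measures with smooth densities whose optimal map is a smooth diffeomorphism, while every potential is densely discontinuous on an open set of mass larger than $1-\ep$. We also prove that disjointness can be weakened to $d\nu/d\mu\neq1$ $\mu$-a.e.; in our examples, semiconvexity fails exactly where $d\nu/d\mu=1$, up to a null set. Finally, causal compactness can be removed from Metsch's existence result for potentials if and only if the spacetime has no future event horizons.
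\end{abstract}

\section{Introduction}

Given Borel probability measures $\mu,\nu$ on a manifold $M$ and a cost $c:M\times M\to[0,\infty]$, the Monge--Kantorovich problem asks for a minimizer of
\begin{align}
\inf\bigg\{\int_{M\times M}c(x,y)\,d\pi(x,y)\ \Big|\ \pi\text{ is a coupling of $\mu$ and $\nu$}\bigg\}. \label{problem}
\end{align}
For the squared distance and absolutely continuous $\mu$, the theorems of Brenier \cite{Br} and McCann \cite{Mc1} express the solution through the gradient of a Kantorovich potential. Figalli and Gigli \cite{FG} showed that, on any complete Riemannian manifold, this potential is locally semiconvex on an open set of full $\mu$-measure. The relative position of the two supports plays no role there.

This paper concerns the Lorentzian counterpart introduced by Metsch \cite{M1}. Let $(M,g)$ be a globally hyperbolic spacetime of dimension $n+1\geq2$ with Lorentzian distance $d$, let $\tau$ be a time function satisfying the growth condition \eqref{growth}, and set
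\begin{align*}
c_2(x,y):=\begin{cases}(\tau(y)-\tau(x)-d(x,y))^2,&(x,y)\in J^+,\\ \infty,&(x,y)\notin J^+.\end{cases}
\end{align*}
The weak potentials for an optimal coupling $\pi$ are the \emph{$\pi$-solutions}, that is, the $c_2$-convex functions whose subdifferential carries $\pi$. Two measures are \emph{causally related} if they have a coupling concentrated on $J^+$, and \emph{strictly timelike} if they have a coupling whose support lies in $I^+$. For causally related measures with $\tau\in L^2(\mu)\cap L^2(\nu)$, the following is proved in \cite[Proposition 1.1 and Theorem 1.3]{M1}.
\begin{enumerate}[(A)]
\item If $\mu,\nu$ are strictly timelike, $\supp(\mu)$ is connected and both supports are causally compact, then every optimal coupling $\pi$ has a $\pi$-solution.
\item If $\mu$ is absolutely continuous and $\supp(\mu)\cap\supp(\nu)=\emptyset$, then every $\pi$-solution is locally semiconvex on an open set of full $\mu$-measure.
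\end{enumerate}

Let us place these results in the literature. Potentials for relativistic costs were constructed by Bertrand, Pratelli and Puel \cite{BPP}. Kell and Suhr \cite{KS} constructed them for the cost $-d$, and showed that their existence excludes lightlike transport when $\mu$ is absolutely continuous and the supports are disjoint. For $-d^q$ with $0<q<1$, McCann \cite{Mc2} obtained semiconvex potentials for $q$-separated measures, and Metsch \cite{M3} proved the analogue of (B) for causally compact targets, again with disjoint supports. For $c_2$, regular dual pairs at intermediate times were found in \cite{M2} under the assumption $\pi(I^+)=1$. Some irregular potentials are also known: \cite[Section 3.2]{KS} contains one that is not Lipschitz, and \cite[Example 3.2(a)]{M3} one that jumps across a light cone. In both examples the singularities lie in a closed $\mu$-null set, as (B) permits.

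Our aim is to find out how far the hypotheses on the supports can be relaxed. Disjointness excludes the most basic situation, in which $\nu$ is a small perturbation of $\mu$, and the Riemannian theory suggests that it is only technical. It is not: we will construct smooth perturbations for which all potentials are irregular on almost all of the mass. We begin with what remains true. Here $H$ is the Hamiltonian of the problem (Section \ref{secH}) and $\exp_L$ its exponential map (Section \ref{secprel}).

\begin{theorem}\label{pointwise}
Let $\varphi$ be $c_2$-convex and let $\Omega$ be the interior of $\{\varphi\in\R\}$.
\begin{enumerate}[(i)]
\item Near each point of $\Omega$ there is a constant $C$ such that $\varphi-C\tau$ is non-increasing along causal curves. The function $\varphi$ is differentiable almost everywhere in $\Omega$.
\item If $\varphi$ is differentiable at $x\in\Omega$, then $\partial_{c_2}\varphi(x)\subseteq\{\exp_L(x,\partial_pH(d_x\varphi))\}$.
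\item If, in addition, $H(d_x\varphi)>0$, then $\varphi$ is semiconvex in a neighborhood of $x$.
\end{enumerate}
\end{theorem}

We write $d\nu/d\mu$ for the density of the part of $\nu$ that is absolutely continuous with respect to $\mu$.

\begin{corollary}\label{positive}
Let $\mu,\nu$ be causally related, with $\tau\in L^2(\mu)\cap L^2(\nu)$ and $\mu$ absolutely continuous. Let $\pi$ be an optimal coupling that admits a $\pi$-solution $\varphi$.
\begin{enumerate}[(i)]
\item $\pi$ is the only optimal coupling, and it is induced by $T(x)=\exp_L(x,\partial_pH(d_x\varphi))$.
\item $\varphi$ is locally semiconvex on an open set $\Omega_1$ such that $T(x)=x$ and $\frac{d\nu}{d\mu}(x)=1$ for $\mu$-a.e.\ $x\notin\Omega_1$.
\end{enumerate}
\end{corollary}

Thus (B) holds whenever $d\nu/d\mu\neq1$ $\mu$-a.e., and \cite[Corollary 1.5]{M1} on the optimal map needs no disjointness. The proof does not use (B), so it also gives a short new proof of that result.

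Our main theorem describes what can happen to the mass that stays at rest. It takes place in a \emph{null box}: a cube $Q=(-r,r)^{n+1}$ in coordinates $(t,s,z)\in\R\times\R\times\R^{n-1}$ in which the level sets of $s$ are null hypersurfaces generated by the $t$-lines (see Definition \ref{box}). Every point of $M$ lies in arbitrarily small null boxes. In Minkowski space with $\tau=2x_0$ there are null boxes of every size.

\begin{theorem}\label{main}
Let $Q=(-r,r)^{n+1}$ be a null box, let $0<\rho<r$, and put $O:=Q\cap\{|t|<\rho,\ |s|<\rho\}$. Let $a:(-\rho,\rho)\to\R$ be any bounded non-decreasing function. Then there is a smooth diffeomorphism $T$ of $M$, as $C^\infty$-close to the identity as we wish, such that the following holds for every absolutely continuous probability measure $\mu$ with $\supp(\mu)=\overline Q$ and for $\nu:=T_\#\mu$.
\begin{enumerate}[(i)]
\item $\pi:=(\Id\times T)_\#\mu$ is the unique optimal coupling, and it admits a Kantorovich potential which is bounded on $\overline Q$.
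\item Any two $\pi$-solutions differ $\mu$-a.e.\ by a constant. After adding a constant, every $\pi$-solution $\varphi$ satisfies
\begin{align}
s+a(s-)\leq\varphi(t,s,z)\leq s+a(s+)\quad\text{at every point of }O. \label{pinch}
\end{align}
\item $\mu$ and $\nu$ are strictly timelike.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{smooth}
For every $(M,g)$ and $\tau$ as above and every $\ep>0$, there are strictly timelike probability measures $\mu,\nu$ with smooth densities and compact connected supports, whose optimal map is a smooth diffeomorphism, and an open set $O$ with $\mu(O)>1-\ep$, such that:
\begin{enumerate}[(i)]
\item every $\pi$-solution is discontinuous on a dense subset of $O$;
\item no $\pi$-solution agrees with a $C^2$ function on a subset of $O$ of positive measure;
\item $O=\{d\nu/d\mu=1\}$ up to a $\mu$-null set.
\end{enumerate}
\end{corollary}

These measures satisfy all hypotheses of (A) and (B) except disjointness, and yet no potential is continuous on an open set of mass $\ep$. To our knowledge, this is the first example in Lorentzian transport of an absolutely continuous source for which potentials exist and all of them are singular on a set of positive mass. It matches the positive results in three respects. By (iii), the exceptional set in Corollary \ref{positive}(ii) cannot be reduced. By (ii), the almost everywhere differentiability in Theorem \ref{pointwise} has no second order counterpart. Moreover, $\ep=0$ is impossible, since Corollary \ref{positive} gives $\mu(\Omega_1)>0$ whenever $\mu\neq\nu$.

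The point of Theorem \ref{main} is that the irregularity is forced. If $\mu=\nu$, then every bounded function that is non-increasing along causal curves is a $\pi$-solution, but so is the zero function.

Our last result concerns the hypothesis of causal compactness in (A).

\begin{proposition}\label{horizon}
The following are equivalent.
\begin{enumerate}[(a)]
\item $M$ has no future event horizons, i.e.\ $I^-(\gamma)=M$ for every future-inextendible causal curve $\gamma$.
\item Whenever $\mu,\nu$ are strictly timelike, $\tau\in L^2(\mu)\cap L^2(\nu)$ and $\supp(\mu)$ is connected, every optimal coupling $\pi$ admits a $\pi$-solution.
\end{enumerate}
If (a) fails, then (b) fails for a pair with disjoint supports in which $\mu$ has a smooth, compactly supported density.
\end{proposition}

For instance, (b) is true in the Einstein static universe and false in Minkowski space. There is no conflict with \cite[Theorem 2.8]{KS}, where strict timelikeness includes a locally uniform bound on the velocities.

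Section \ref{secprel} collects the facts we use, and Section \ref{secH} computes the Hamiltonian. Theorem \ref{pointwise} and Corollary \ref{positive} are proved in Section \ref{secpos}, Theorem \ref{main} and Corollary \ref{smooth} in Section \ref{secmain}, and Proposition \ref{horizon} in Section \ref{sechor}. Two elementary lemmas are deferred to the appendix.

\section{Preliminaries}\label{secprel}

\subsection*{Spacetimes}

Causal vectors and curves are future-directed, and $\C_x\subseteq T_xM$ denotes the closed causal cone, including $0$. We write $x\leq y$ for $(x,y)\in J^+$, $x\ll y$ for $(x,y)\in I^+$, and $|v|_g:=\sqrt{|g(v,v)|}$. Recall that $J^+$ is closed, $I^+$ is open and $d$ is continuous, and that $x\leq y\ll z$ or $x\ll y\leq z$ implies $x\ll z$; see \cite{Mi}. As in \cite{M1}, we fix a complete Riemannian metric $h$ and a smooth splitting $\tau$ with
\begin{align}
d\tau(v)\geq\max\{2|v|_g,|v|_h\}\quad\text{for all causal }v. \label{growth}
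\end{align}
Absolute continuity and null sets refer to the volume measure unless another measure is named.

On causal vectors put $L_1(v):=d\tau(v)-|v|_g$ and $L_2:=L_1^2$. The function $c_1:=\sqrt{c_2}$ is continuous on $J^+$ and satisfies the triangle inequality. By \eqref{growth},
\begin{align}
\max\{d_h(x,y),c_1(x,y)\}\leq\tau(y)-\tau(x)\leq2c_1(x,y)\quad\text{for }x\leq y. \label{compare}
\end{align}

\begin{proposition}[{\cite[Section 3, Proposition 7.13 and Remark 7.14]{M1}}]\label{facts}
\leavevmode
\begin{enumerate}[(i)]
\item For $x\leq y$, $c_2(x,y)$ is the minimum of $\int_0^1L_2(\dot\gamma)$ over the causal curves from $x$ to $y$. Minimizers are smooth reparametrizations of maximizing geodesics, and $L_1(\dot\gamma)\equiv c_1(x,y)$.
\item There is a map $\exp_L$ with $\exp_L(x,0)=x$ such that $\gamma(1)=\exp_L(\gamma(0),\dot\gamma(0))$ for every minimizer $\gamma$.
\item $c_2$ is locally semiconcave on $I^+$.
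\end{enumerate}
\end{proposition}

Throughout, semiconvexity is meant with a linear modulus: in a chart, the function becomes convex after adding $C|x|^2$.

\subsection*{Optimal transport}

A function $\varphi:M\to\R\cup\{\pm\infty\}$ is \emph{$c_2$-convex} if
\begin{align}
\varphi(x)=\sup_{y\geq x}\big(\psi(y)-c_2(x,y)\big) \label{convex}
\end{align}
for some $\psi$. One can, and we always do, take $\psi(y)=\inf_{x\leq y}(\varphi(x)+c_2(x,y))$. The subdifferential $\partial_{c_2}\varphi$ consists of the pairs $(x,y)\in J^+$ with $\varphi(x),\psi(y)\in\R$ and $\psi(y)-\varphi(x)=c_2(x,y)$. For such a pair,
\begin{align}
\varphi(x')\geq\varphi(x)+c_2(x,y)-c_2(x',y)\quad\text{for all }x'\leq y. \label{support}
\end{align}
If $\pi$ is an optimal coupling of finite cost, a \emph{$\pi$-solution} is a $c_2$-convex $\varphi$ such that $\pi$ is concentrated on $\partial_{c_2}\varphi$. It is a \emph{Kantorovich potential} if also $\varphi\in L^1(\mu)$ and $\psi\in L^1(\nu)$. A set is \emph{causally compact} if it meets $J^\pm(K)$ in a compact set for every compact $K$.

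For causally related measures with $\tau\in L^2(\mu)\cap L^2(\nu)$, optimal couplings exist, have finite cost, and are concentrated on $c_2$-cyclically monotone sets \cite[Lemma 4.3]{M1}. We will also need the following.

\begin{theorem}[{\cite[Theorem 1.2]{M1}}]\label{compact}
Let $\varphi$ be $c_2$-convex and let $\Omega$ be the interior of $\{\varphi\in\R\}$. Then $\varphi$ is locally bounded on $\Omega$, and $\{\varphi\in\R\}\setminus\Omega$ is countably $n$-rectifiable. For compact $K\subseteq\Omega$, the points $y$ with $\psi(y)-c_2(x,y)\geq\varphi(x)-1$ for some $x\in K$ form a relatively compact set.
\end{theorem}

\section{The Hamiltonian of $L_2$}\label{secH}

The Legendre transform of $L_2$ on timelike vectors is described in \cite[Lemma 2.17]{M2}. We need a formula that remains smooth up to the light cone. It is of the type familiar from Zermelo navigation with strong wind \cite{CJS}.

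For covectors put $\langle p,q\rangle:=-g^{-1}(p,q)$, and define $\xi^\sharp$ by $\xi=-g(\xi^\sharp,\cdot)$. By \eqref{growth}, $d\tau^\sharp$ is future timelike and $\beta:=\langle d\tau,d\tau\rangle\geq4$. Let $G(p)$ be the larger root $\lambda$ of
\begin{align}
\langle\xi,\xi\rangle=\lambda^2,\qquad\xi:=\lambda\,d\tau-p, \label{root}
\end{align}
that is,
\begin{align*}
G(p)=\frac{\langle d\tau,p\rangle+\sqrt{\langle d\tau,p\rangle^2-(\beta-1)\langle p,p\rangle}}{\beta-1}.
\end{align*}
For $p=\alpha\,d\tau+q$ with $\langle q,d\tau\rangle=0$, the radicand equals $\alpha^2\beta-(\beta-1)\langle q,q\rangle$, which is positive definite. Hence $G$ is positively $1$-homogeneous and smooth off the zero section. For $p\neq0$, a root of \eqref{root} is the larger one exactly when $\langle\xi,d\tau\rangle>\lambda$.

\begin{lemma}\label{G}
Let $0\neq p\in T_x^*M$.
\begin{enumerate}[(i)]
\item If $G(p)\geq0$, then $p\leq G(p)L_1$ on $\C_x$, with equality at $\partial_pG(p)$. This vector is causal and satisfies $L_1(\partial_pG(p))=1$. It is timelike if $G(p)>0$ and null if $G(p)=0$.
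\item If $\lambda>0$ and $p\leq\lambda L_1$ on $\C_x$, with equality at some $v_0\neq0$, then $G(p)=\lambda$ and $v_0=L_1(v_0)\,\partial_pG(p)$.
\item $G(p)\leq0$ if and only if $p\leq0$ on $\C_x$. If, in addition, $\langle p,p\rangle=0$, then $G(p)=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $\lambda=G(p)$. Then $\xi^\sharp$ is causal, $|\xi^\sharp|_g=\lambda$, and $L_1(\xi^\sharp)=\langle\xi,d\tau\rangle-\lambda>0$. The reverse Cauchy--Schwarz inequality gives $\xi(v)\geq\lambda|v|_g$ on $\C_x$, with equality at $\xi^\sharp$. This is the stated inequality. Differentiating \eqref{root} gives $\partial_pG(p)=\xi^\sharp/L_1(\xi^\sharp)$.

(ii) For $\xi=\lambda\,d\tau-p$, the function $\xi-\lambda|\cdot|_g$ is non-negative on $\C_x$ and vanishes at $v_0$. If $v_0$ were null and $e$ timelike, then $|v_0+\theta e|_g$ would be of order $\sqrt\theta$, whereas $\xi(v_0+\theta e)=\theta\xi(e)$. So $v_0$ is timelike, and differentiation gives $\xi^\sharp=\lambda v_0/|v_0|_g$. Thus $\lambda$ solves \eqref{root} and $\langle\xi,d\tau\rangle\geq2\lambda$. Now use the formula for $\partial_pG$.

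(iii) If $p$ is positive somewhere on $\C_x$, apply (ii) to $\lambda:=\max\{p(v)\mid v\in\C_x,\ L_1(v)=1\}$ to get $G(p)>0$. The converse follows from (i). If $\langle p,p\rangle=0$, then $0$ is a root of \eqref{root}, so $G(p)\geq0$.
\end{proof}

Consequently, the Hamiltonian is
\begin{align}
H(p):=\sup_{v\in\C_x}\big(p(v)-L_2(v)\big)=\tfrac14\max\{G(p),0\}^2. \label{H}
\end{align}
The vector $\partial_pH(p)$ vanishes if $H(p)=0$. Otherwise it equals $\frac12G(p)\partial_pG(p)$ and is timelike. In both cases $L_2(\partial_pH(p))=H(p)$.

\section{Differentiability points of $c_2$-convex functions -- Proof of Theorem \ref{pointwise} and Corollary \ref{positive}}\label{secpos}

For the cost $-d^q$, potentials are monotone along causal curves; see \cite[Lemma 3.1]{M3}, and \cite{B+} for a calculus of such functions. For $c_2$ this is true after subtracting a multiple of $\tau$. The differential at a single point then controls all almost maximizers in \eqref{convex} nearby, because of the next lemma.

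\begin{lemma}\label{touch}
Let $\varphi$ be finite near $x$ and differentiable at $x$, with $p:=d_x\varphi$. Suppose that $y\geq x$ and that \eqref{support} holds for all $x'\ll y$. Then $y=\exp_L(x,\partial_pH(p))$. Moreover, $y=x$ if $H(p)=0$, and $y\gg x$ if $H(p)>0$.
\end{lemma}

\begin{proof}
Put $\ell:=c_1(x,y)$. Let $\sigma$ be a smooth curve with $\sigma(0)=x$ and timelike velocity $v=\dot\sigma(0)$. For small $\theta>0$ we have $\sigma(-\theta)\ll y$ and $c_1(\sigma(-\theta),y)\leq\ell+\theta L_1(v)+o(\theta)$. Inserting this into \eqref{support} gives $p(v)\leq2\ell L_1(v)$, and by continuity this holds on all of $\C_x$. If $\ell=0$, then $y=x$ and $H(p)=0$.

If $\ell>0$, let $\gamma$ be a minimizer from $x$ to $y$ and $v_0:=\dot\gamma(0)$. Choose $x_\theta\ll\gamma(\theta)$ with
\begin{align*}
d_h(x_\theta,\gamma(\theta))\leq\theta^2\quad\text{and}\quad c_2(x_\theta,y)\leq(1-\theta)^2\ell^2+\theta^2.
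\end{align*}
Then \eqref{support} yields $p(v_0)\geq2\ell^2=2\ell L_1(v_0)$. By Lemma \ref{G}(ii), $G(p)=2\ell>0$ and $v_0=\partial_pH(p)$, which is timelike.
\end{proof}

\begin{proof}[Proof of Theorem \ref{pointwise}]
(i) Let $K\subseteq\Omega$ be compact. By Theorem \ref{compact} there is $\Lambda$ such that, for $x'\in K$, only points $y$ with $c_1(x',y)\leq\Lambda$ matter in the supremum defining $\varphi(x')$. For such $y$ and for $x\in K$ with $x\leq x'$,
\begin{align*}
\varphi(x)\geq\psi(y)-\big(c_1(x,x')+c_1(x',y)\big)^2\geq\psi(y)-c_2(x',y)-C\big(\tau(x')-\tau(x)\big),
\end{align*}
where $C:=2\Lambda+\operatorname{osc}_K\tau$. Taking the supremum over $y$ proves the monotonicity. In a small chart whose coordinate vector fields are all timelike, $C\tau-\varphi$ is non-decreasing in each variable. Such functions are Fr\'echet differentiable almost everywhere by a theorem of Chabrillac and Crouzeix \cite{CC}.

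(ii) This follows from Lemma \ref{touch}.

(iii) Let $x_k\to x$, and let $y_k\geq x_k$ satisfy $\psi(y_k)-c_2(x_k,y_k)\geq\varphi(x_k)-1/k$. By Theorem \ref{compact}, $(y_k)$ is relatively compact. Let $y\geq x$ be the limit of a subsequence. For $x'\ll y$ and large $k$ in this subsequence,
\begin{align*}
\varphi(x')\geq\varphi(x_k)-\tfrac1k+c_2(x_k,y_k)-c_2(x',y_k).
\end{align*}
Since $\varphi$ is continuous at $x$, we obtain \eqref{support} in the limit. By Lemma \ref{touch}, $y$ equals $y_0:=\exp_L(x,\partial_pH(d_x\varphi))$, and $y_0\gg x$. As the sequences were arbitrary, for every neighborhood $Y$ of $y_0$ we have $\varphi=\sup_{y\in Y}(\psi(y)-c_2(\cdot,y))$ near $x$. If $Y$ is small, the functions $-c_2(\cdot,y)$, $y\in Y$, are uniformly semiconvex near $x$ by Proposition \ref{facts}(iii). Hence so is $\varphi$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{positive}]
(i) Since $\varphi$ is finite $\mu$-a.e., Theorem \ref{compact} gives $\mu(\Omega)=1$. By Theorem \ref{pointwise}, every coupling concentrated on $\partial_{c_2}\varphi$ is induced by $T$. It remains to show that every optimal coupling $\pi'$ is concentrated there. We use the truncation argument of Schachermayer and Teichmann \cite{ST}.

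The function $\varphi$ is $\mu$-measurable. By Lusin's theorem, $\pi$ is concentrated on countably many compact subsets of $\partial_{c_2}\varphi$ on whose first projections $\varphi$ is continuous. Then $\psi$ is finite and continuous on their second projections, so it is $\nu$-measurable. Let $\varphi_k,\psi_k$ be the truncations at $\pm k$. The function $\psi_k(y)-\varphi_k(x)$ has the same integral under $\pi$ and $\pi'$. Its positive and negative parts increase to those of $\psi(y)-\varphi(x)$, and its positive part is at most $c_2$. Monotone convergence gives
\begin{align*}
\int\big(\psi(y)-\varphi(x)\big)\,d\pi'=\int c_2\,d\pi=\int c_2\,d\pi'<\infty.
\end{align*}
Hence $\psi(y)-\varphi(x)=c_2(x,y)$ holds $\pi'$-a.e.

(ii) Let $\Omega_1\subseteq\Omega$ be the largest open set on which $\varphi$ is locally semiconvex. By Theorem \ref{pointwise} and Lemma \ref{touch}, $\mu$-a.e.\ $x$ with $T(x)\neq x$ lies in $\Omega_1$ and satisfies $x\ll T(x)$. Choose a Borel set $E$ that contains $\mu$-a.e.\ fixed point of $T$, has Lebesgue density one at each of its points, and satisfies $(y,y)\in\partial_{c_2}\varphi$ for all $y\in E$.

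\medskip
\noindent\textbf{Claim:} There is no $(x,y)\in\partial_{c_2}\varphi$ with $x\ll y$ and $y\in E$.

\noindent\textbf{Proof of claim:} Otherwise let $\gamma$ be a minimizer from $x$ to $y$ and $\ell:=c_1(x,y)$. Since $\gamma$ is timelike, the diamond $J^+(\gamma(1-4\theta))\cap J^-(\gamma(1-3\theta))$ contains a ball of radius comparable to $\theta$, and it lies within distance $8\ell\theta$ of $y$. For small $\theta$ it therefore contains some $y'\in E$. By \eqref{compare}, $c_1(x,y')\leq(1-4\theta)\ell+2\theta\ell$ and $c_1(y',y)\leq8\theta\ell$. Adding \eqref{support} for the pairs $(x,y)$ and $(y',y')$, we get
\begin{align*}
\ell^2\leq c_2(x,y')+c_2(y',y)\leq\big((1-2\theta)^2+64\theta^2\big)\ell^2,
\end{align*}
which is false for small $\theta$. \hfill\checkmark

\medskip
By the claim, $T^{-1}(A)=A$ up to a $\mu$-null set for every Borel set $A\subseteq E$. So $\nu$ and $\mu$ agree on subsets of $E$, and $d\nu/d\mu=1$ holds $\mu$-a.e.\ on $E$.
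\end{proof}

\section{Smooth transport with a prescribed potential -- Proof of Theorem \ref{main} and Corollary \ref{smooth}}\label{secmain}

\begin{definition}\label{box}
A \emph{null chart} is a chart $(t,s,z)$ in which $t-\tau$ is constant, $\partial_t$ is future null, and $ds$ is a positive multiple of $g(\partial_t,\cdot)$. A cube $Q=(-r,r)^{n+1}$ in a null chart is a \emph{null box} if $\overline Q\subseteq V$ and $\overline V\subseteq W$, where $V$ is open and causally convex, and $W$ is a larger open cube whose closure is a compact subset of the chart.
\end{definition}

Null boxes exist by Lemma \ref{boxes}. For $n=1$ the variable $z$ is absent. In a null chart, $s$ is non-increasing along causal curves, and $G(ds)=0$ by Lemma \ref{G}(iii).

\begin{setting}
In this section $Q,\rho,O,a$ are as in Theorem \ref{main} and $V,W$ as in Definition \ref{box}. Functions of $(t,s)$ are regarded as functions on the chart.
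\end{setting}

\begin{remark}
The construction rests on two observations. First, $H$ vanishes on all positive multiples of $ds$. A potential may therefore be arbitrarily steep in $s$ while it moves the mass arbitrarily slowly. Second, a potential cannot increase along a causal curve through resting mass. If it has the same value at both ends of a light ray crossing $O$, it is thus determined along the whole ray.

We impose these values by layers of moving mass that accumulate at the past and future faces of $O$. On the layers the potential follows better and better smooth approximations of $s+a(s)$. It drops from one approximation to the next across spacelike walls which no mass crosses. The layers communicate around the edges of the walls, and this leaves only one free constant.
\end{remark}

\subsection*{Construction of the map}

Extend $a$ to $\R$ by the constants $a(-\rho+)$ and $a(\rho-)$. For $j\geq1$ let $\delta_j:=2^{-j}(r-\rho)$ and $\rho_j:=\rho+\delta_j$, and put $\rho_0:=\infty$. Let $\delta:\R\to\R$ be the odd function with $\delta=0$ on $[0,\rho]$ and $\delta(t)=\delta_j$ for $\rho_j<t\leq\rho_{j-1}$. It is non-decreasing, and $|\delta(t)|\leq\max\{|t|-\rho,0\}$. With a smooth probability density $\chi$ supported in $(0,1)$, define
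\begin{align*}
B(t,s):=\int_0^1a\big(s-\delta(t)\sigma\big)\chi(\sigma)\,d\sigma.
\end{align*}
This function is non-increasing in $t$ and non-decreasing in $s$. Hence it is non-increasing along causal curves in the chart. It equals $a(s)$ for $|t|\leq\rho$. Consider the compact set
\begin{align*}
R_0:=[-\rho,\rho]^2\cup\bigcup_{j\geq1}\{-\rho_j,\rho_j\}\times[-\rho_j,\rho_j]
\end{align*}
and $U_0:=\R^2\setminus R_0$. Let $R$ and $U$ be the sets of points of the chart with $(t,s)\in R_0$ and $(t,s)\in U_0$, respectively.

Near each point of $U_0$, $B$ is a smooth function of $s$ alone. Indeed, if $|t|>\rho$ and $|t|$ is none of the $\rho_j$, then $\delta$ is a non-zero constant near $t$. All other points of $U_0$ lie in the open set $\{|s|>\max\{|t|,\rho\}\}$, where $B$ is locally constant. Furthermore, $U\cap Q$ is connected: from any of its points we reach the connected set $Q\cap\{\max\{|t|,|s|\}>\rho_1\}$ inside $U$ by increasing $|s|$.

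By Lemma \ref{flat} there is $\eta\in C^\infty(\R^2)$, positive on $U_0$ and zero on $R_0$, such that
\begin{align}
\sup_{U_0}\,|D^\alpha\eta|\,\Big(1+\dist(\cdot,R_0)^{-1}+\sum_{i=1}^N|\partial_s^iB|\Big)^N<\infty\quad\text{for all }\alpha,N. \label{eta}
\end{align}
For a small parameter $\ep>0$ we put
\begin{align*}
b(t,s):=\int_0^t\eta(t',s)\,dt',\qquad u:=s+B+\ep b.
\end{align*}
Note that $b$ and $db$ vanish on $[-\rho,\rho]^2$. In particular $u=s+a(s)$ on $O$. On $U\cap\overline W$ we have, for small $\ep$,
\begin{align*}
du=m\,(ds+\kappa\,dt),\qquad m:=1+\partial_sB+\ep\,\partial_sb\geq\tfrac12,\qquad\kappa:=\frac{\ep\eta}{m}.
\end{align*}
Each derivative of $\kappa$ is a finite sum of terms $\ep\,D^\alpha\eta\cdot m^{-i}$ times a polynomial in derivatives of $B$ and $\ep b$. By \eqref{eta} it is bounded by $C\ep\dist(\cdot,R_0)^2$, with $C$ independent of $\ep$. Thus $\kappa$, extended by zero to $R$, is smooth on $\overline W$ and tends to $0$ in $C^\infty$ as $\ep\to0$.

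Since $G(ds)=0$, we can write $G((ds+\kappa\,dt)_x)=\kappa\,\tilde G(x,\kappa)$ with $\tilde G$ smooth. By Lemma \ref{G}(i), $\tilde G(x,0)=d\tau(\partial_pG(ds))=1$. Therefore
\begin{align*}
\lambda(x):=\ep\,\eta(x)\,\tilde G(x,\kappa(x))
\end{align*}
is smooth on $\overline W$, vanishes on $R$, and tends to $0$ in $C^\infty$. For small $\ep$ we have $\lambda=G(du)>0$ on $U\cap\overline W$.

Let $\Phi$ be the Hamiltonian flow of $G$ off the zero section and $\operatorname{pr}:T^*M\to M$ the projection. Define
\begin{align*}
T_\theta(x):=\operatorname{pr}\Phi_{\theta\lambda(x)/2}\big((ds+\kappa\,dt)_x\big),\qquad(\theta,x)\in[0,1]\times\overline W.
\end{align*}
This map is smooth, fixes the points of $R$, and tends to $(\theta,x)\mapsto x$ in $C^\infty$. For small $\ep$, each $T_\theta$ is therefore an embedding of $W$ with $T_\theta(W)\supseteq V$ and $T_\theta(\overline Q)\subseteq V$. Fix $\zeta\in C_c^\infty(W)$ with $\zeta=1$ on $V$. We set $T:=\Id+\zeta\,(T_1-\Id)$ in the chart and $T:=\Id$ elsewhere. For small $\ep$ this is a diffeomorphism of $M$, it equals $T_1$ on $V$, and it tends to the identity in $C^\infty$.

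On $\{G>0\}$ the Hamiltonian flow of $H=G^2/4$ is $p\mapsto\Phi_{\theta G(p)/2}(p)$, and $\Phi$ commutes with multiplication by positive numbers. So for $x\in U\cap W$ the curve $\theta\mapsto T_\theta(x)$ is the projection of the $H$-orbit of $d_xu$. It is timelike and has action $\lambda(x)^2/4$. In particular,
\begin{align}
T(x)=x\ \text{ on }R\cap V,\qquad x\ll T(x)\ \text{ on }U\cap V. \label{moves}
\end{align}

\subsection*{Optimality}

For $(\theta,y)\in[0,1]\times V$ put
\begin{align}
u_\theta(y):=u(y)-e_\theta(y),\qquad e_\theta(y):=\frac14\int_0^\theta\lambda\big(T_\sigma^{-1}(y)\big)^2\,d\sigma. \label{utheta}
\end{align}
The function $e$ is smooth, and it vanishes together with its differential on $[0,1]\times(R\cap V)$.

\begin{lemma}\label{calibration}
We have $u_1(y)-u(x)\leq c_2(x,y)$ for all $x,y\in V$, with equality if $x\in\overline Q$ and $y=T(x)$.
\end{lemma}

\begin{proof}
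Since $T_\theta$ fixes $R$, we have $T_\theta^{-1}(U\cap V)\subseteq U$. On $U$ the function $u$ is smooth, and the characteristics issuing from $du$ do not cross, because each $T_\theta$ is an embedding. By the method of characteristics,
\begin{align}
\tilde u_\theta(T_\theta(x)):=u(x)+\tfrac14\theta\lambda(x)^2 \label{char}
\end{align}
defines a smooth function on $[0,1]\times(U\cap V)$ with $\partial_\theta\tilde u_\theta=-H(d\tilde u_\theta)=-\frac14(\lambda\circ T_\theta^{-1})^2$. Comparing with \eqref{utheta}, we see that $\tilde u_\theta=u_\theta$ there.

The inequality is clear if $x=y$ or $x\not\leq y$. Otherwise let $\gamma$ be a minimizer from $x$ to $y$. It stays in $V$, and $t\circ\gamma$ is strictly increasing. The function $f(\theta):=u_\theta(\gamma(\theta))$ is the sum of a smooth function and the non-increasing function $B\circ\gamma$. Hence $f(1)-f(0)\leq\int_0^1f'$. If $\gamma(\theta)\in U$, then by \eqref{H}
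\begin{align*}
f'(\theta)=du_\theta(\dot\gamma)-H(du_\theta)\leq L_2(\dot\gamma).
\end{align*}
For almost every $\theta$ such that $\gamma(\theta)$ lies over $[-\rho,\rho]^2$, we have $f'(\theta)=ds(\dot\gamma)+(B\circ\gamma)'\leq0$. For the remaining $\theta$ we have $t(\gamma(\theta))\in\{\pm\rho_j\mid j\geq1\}$, so they form a countable set. Altogether $f(1)-f(0)\leq\int_0^1L_2(\dot\gamma)=c_2(x,y)$.

Equality is trivial for $x\in R\cap\overline Q$. For $x\in U\cap\overline Q$, \eqref{char} shows that $u_1(T(x))-u(x)$ is the action of a curve from $x$ to $T(x)$, and so it is at least $c_2(x,T(x))$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(i)]
The functions $u$ and $u_1$ are bounded and Borel. Integrating Lemma \ref{calibration} against an arbitrary coupling shows that $\pi$ is optimal. The function
\begin{align*}
\varphi_0(x):=\sup_{y\in T(\overline Q)}\big(u_1(y)-c_2(x,y)\big)
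\end{align*}
is $c_2$-convex. By the lemma it equals $u$ on $\overline Q$, and its transform equals $u_1$ on $T(\overline Q)$. So $\varphi_0$ is a Kantorovich potential. Uniqueness of $\pi$ follows from Corollary \ref{positive}(i).
\end{proof}

\subsection*{Rigidity of the potential}

\begin{proof}[Proof of Theorem \ref{main}(ii)]
Let $\varphi$ be a $\pi$-solution and $S:=\{x\in Q\mid(x,T(x))\in\partial_{c_2}\varphi\}$. This set has full $\mu$-measure, so it is dense in $Q$.

\medskip
\noindent\textbf{Step 1: The moving part.} By \eqref{moves} and Proposition \ref{facts}(iii), each point of $U\cap Q$ lies in a coordinate ball $D\subseteq U\cap Q$ on which the functions $u+c_2(\cdot,T(x))$, $x\in D$, are finite and uniformly semiconcave. By Lemma \ref{calibration}, $u+c_2(\cdot,T(x))$ has a minimum at $x$, so its only superdifferential there is $0$. Hence
\begin{align*}
u(x')+c_2(x',T(x))\leq u(x)+c_2(x,T(x))+C|x-x'|^2\quad\text{for }x,x'\in D.
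\end{align*}
Combining this with \eqref{support} and exchanging $x$ and $x'$, we obtain
\begin{align*}
|(\varphi-u)(x')-(\varphi-u)(x)|\leq C|x-x'|^2\quad\text{for }x,x'\in S\cap D.
\end{align*}
We may join $x$ to $x'$ by $N$ steps of length at most $2|x-x'|/N$ within $S\cap D$. Letting $N\to\infty$, we see that $\varphi-u$ is constant on $S\cap D$. Since $U\cap Q$ is connected, after adding a constant to $\varphi$ we have
\begin{align}
\varphi=u\quad\text{on }S\cap U. \label{onU}
\end{align}

\noindent\textbf{Step 2: Chains along light rays.} If $x_0\ll x_1\ll\dots\ll x_N$ and $x_1,\dots,x_N\in S$, then \eqref{support} and \eqref{compare} give
\begin{align}
\varphi(x_0)\geq\varphi(x_N)-\sum_{i=1}^N\big(\tau(T(x_i))-\tau(x_{i-1})\big)^2. \label{chain}
\end{align}
Fix $q=(t,s,z)\in O$ and put $q^\pm:=(\pm\rho,s,z)$. The segment from $q^-$ to $q^+$ is a light ray in $R\cap Q$, so $T$ fixes it pointwise. Since $\delta$ is continuous at $\pm\rho$ and $b(q^\pm)=0$,
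\begin{align}
s+a(s-)\leq\liminf_{x\to q^\pm}u(x)\leq\limsup_{x\to q^\pm}u(x)\leq s+a(s+). \label{trace}
\end{align}

Let $q=q_0\leq q_1\leq\dots\leq q_N=q^+$ be equally spaced on the ray. Because $U$ is open and dense in $\{|t|>\rho\}$, we can choose $x_N\in S\cap U\cap I^+(q_N)$ arbitrarily close to $q_N$. For $i=N-1,\dots,1$ we then choose $x_i\in S\cap I^+(q_i)\cap I^-(x_{i+1})$ arbitrarily close to $q_i$. This is possible since $q_i\leq q_{i+1}\ll x_{i+1}$. Put $x_0:=q$ and let $x_i\to q_i$ in \eqref{chain}. By \eqref{onU}, \eqref{trace} and the continuity of $T$,
\begin{align*}
\varphi(q)\geq s+a(s-)-\frac{4\rho^2}{N}.
\end{align*}
As $N\to\infty$ we get the lower bound in \eqref{pinch}.

Suppose next that $q\in S\cap O$, and let $q^-=q_0\leq\dots\leq q_N=q$ be equally spaced. Choose $x_0\in S\cap U\cap I^-(q_0)$ close to $q_0$, then $x_i\in S\cap I^-(q_i)\cap I^+(x_{i-1})$ close to $q_i$ for $1\leq i<N$, and put $x_N:=q$. The same limits in \eqref{chain} give $\varphi(q)\leq s+a(s+)$.

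For arbitrary $q\in O$, take $x_k\in S\cap O\cap I^-(q)$ with $x_k\to q$. For every $y\geq q$ we have $c_2(x_k,y)\to c_2(q,y)$, so \eqref{convex} gives $\varphi(q)\leq\liminf_k\varphi(x_k)$. Since $s\mapsto a(s+)$ is upper semicontinuous, the upper bound in \eqref{pinch} holds at $q$ too.

\medskip
\noindent\textbf{Step 3: Conclusion.} The set $R\setminus O$ meets $\overline Q$ in a null set, and $a$ has only countably many jumps. So \eqref{pinch} and \eqref{onU} give $\varphi=u$ $\mu$-a.e.
\end{proof}

\subsection*{Strict timelikeness}

We use Strassen's theorem \cite[Theorem 11]{St}, as in the study of causal couplings in \cite{EM,Su}. It says that two compactly supported probability measures $\mu',\nu$ have a coupling concentrated on the closed set $J^+$ if $\nu(K)\leq\mu'(J^-(K))$ for every compact $K$.

\begin{proof}[Proof of Theorem \ref{main}(iii)]
Since $g(\partial_t,\partial_t)=0$ and $g(\partial_t,\partial_s)>0$, the constant vector field $X:=\partial_t-\alpha\partial_s$ is future timelike on $\overline W$ for some small $\alpha>0$. It suffices to find $\sigma>0$ such that
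\begin{align}
\mu\{x\mid T(x)\in P\}\leq\mu\{x\mid x+\sigma X\in P\}\quad\text{for all }P=J^-(K),\ K\text{ compact}. \label{hall}
\end{align}
Indeed, Strassen's theorem applied to the translate of $\mu$ by $\sigma X$ then gives a coupling of $\mu$ and $\nu$ supported in the closed set $\{(x,y)\mid x\in\overline Q,\ x+\sigma X\leq y\}\subseteq I^+$.

Fix $\rho_1<r_1<r_2<r$ and put
\begin{align*}
Q_1:=\overline Q\cap\{\max\{|t|,|s|\}<r_1\},\qquad F:=\overline Q\cap\{\max\{|t|,|s|\}=r_2\}.
\end{align*}
The set $F$ is compact and connected, and $\overline Q\setminus Q_1$ is a compact subset of $U$. By \eqref{moves} there is $\sigma_0>0$ with
\begin{align}
x+2\sigma_0X\leq T(x)\quad\text{for all }x\in\overline Q\setminus Q_1. \label{margin}
\end{align}
We take $\sigma_0$ so small that $2\sigma_0|X|$ is less than $r_2-r_1$, than $r-r_2$, and than the coordinate distance from $\overline Q$ to $\partial W$. By compactness, there are coordinate balls $D_q$ centered at $q-\sigma_0X$, $q\in F$, all of the same radius, which miss $Q_1$ and satisfy
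\begin{align}
x+\tfrac12\sigma_0X\ll q\ll x+2\sigma_0X\quad\text{for all }x\in D_q. \label{balls}
\end{align}
Their centers lie in the compact set $\supp(\mu)$, so $m_0:=\inf_{q\in F}\mu(D_q)>0$.

Let $\sigma\leq\sigma_0/2$. Since $x\leq T(x)$, and by \eqref{margin}, every $x\in\overline Q$ counted on the left of \eqref{hall} but not on the right belongs to
\begin{align*}
Z:=\{x\in Q_1\mid x\in P,\ x+\sigma X\notin P\}.
\end{align*}
On each line parallel to $X$, the set $Z$ is contained in an interval of parameter length $\sigma$. Its volume is therefore at most $C\sigma$, with $C$ independent of $P$. By absolute continuity we can fix $\sigma$ such that $\mu(Z)\leq m_0$ for all $P$.

If $Z=\emptyset$, then \eqref{hall} holds. Otherwise let $x\in Z$. Following the $t$-line from $x$ to the past we reach a point of $F\cap P$. Following the $t$-line from $x+\sigma X$ to the future we reach a point of $F\setminus P$. Hence there is $q\in F\cap\partial P$, and for this point $I^-(q)\subseteq P$ and $I^+(q)\cap P=\emptyset$. By \eqref{margin} and \eqref{balls}, every point of $D_q\cap\overline Q$ is counted on the right of \eqref{hall} but not on the left. As $\mu(D_q)\geq m_0\geq\mu(Z)$, this proves \eqref{hall}.
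\end{proof}

\begin{proof}[Proof of Corollary \ref{smooth}]
Take a null box $Q$ and a smooth probability density $f$, with respect to the coordinates, which is positive exactly on $Q$. Choose $\rho$ with $\int_Of>1-\ep$. By a theorem of Jarn\'ik \cite{Ja}, there is a continuous function $\omega>0$ on $[-\rho,\rho]$ which is approximately differentiable at almost no point. With a dense sequence $(s_i)$ in $(-\rho,\rho)$, put
\begin{align*}
a(s):=\int_0^s\omega+\sum_{s_i<s}2^{-i},
\end{align*}
and let $T$ be given by Theorem \ref{main}, with $T^{-1}(\overline Q)\subseteq V$. Let $\mu$ have density proportional to $e^{\alpha t}f$, where $\alpha$ is so small that still $\mu(O)>1-\ep$. Then $\nu=T_\#\mu$ has a smooth density too.

(i) By \eqref{pinch}, every $\pi$-solution is discontinuous at each point of $O\cap\{s=s_i\}$.

(ii) Otherwise, by \eqref{pinch} and Fubini's theorem, $a$ agrees with a $C^2$ function $\tilde a$ on a set of positive length. Almost everywhere on this set $\omega=a'=\tilde a'$. So $\omega$ is approximately differentiable on a set of positive length, a contradiction.

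(iii) The two densities agree on $O$, where $T=\Id$. At $y\in U\cap Q$ they agree if and only if
\begin{align*}
f(y)=e^{\alpha(t(T^{-1}y)-t(y))}f(T^{-1}y)\,|\det DT^{-1}(y)|.
\end{align*}
Here $f(y)>0$, and $t(T^{-1}y)<t(y)$ by \eqref{moves}. Thus each $y$ satisfies this equation for at most one $\alpha$. The solution sets for different $\alpha$ are disjoint, so all but countably many are null. We choose $\alpha$ accordingly.
\end{proof}

\begin{remark}
In Minkowski space the phenomenon cannot occur for distinct measures whose densities are real analytic on all of $\R^{1+n}$. Such densities agree only on a null set, so Corollary \ref{positive} gives $\mu(\Omega_1)=1$.
\end{remark}

\section{Event horizons and existence of $\pi$-solutions -- Proof of Proposition \ref{horizon}}\label{sechor}

\begin{proof}[Proof that (a) implies (b)]
We follow the chain argument of \cite[Theorem 2.8]{KS} and \cite[Proposition 4.10]{M1}. The first step replaces causal compactness.

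\medskip
\noindent\textbf{Step 1: $J^+(x')\setminus I^+(x)$ is compact for all $x,x'$.} This set is closed. If it were unbounded, it would contain arbitrarily long causal curves starting at $x'$, parametrized by $h$-arc length. A subsequence would converge locally uniformly to a causal curve $\gamma:[0,\infty)\to M\setminus I^+(x)$. By \eqref{growth}, $\tau\to\infty$ along $\gamma$. So $\gamma$ is future-inextendible and $x\notin I^-(\gamma)$, contrary to (a).

\medskip
\noindent\textbf{Step 2: Chains.} Let $\pi$ be optimal, and let $\bar\pi$ be a coupling with $\supp(\bar\pi)\subseteq I^+$. Then $\nu(I^+(\supp(\mu)))=1$. So $\pi$ is concentrated on a $\sigma$-compact, cyclically monotone set $\Gamma\subseteq J^+$ contained in $\supp(\mu)\times I^+(\supp(\mu))$. A \emph{chain} is a sequence $(x_i,y_i)_{0\leq i\leq k}$ in $\Gamma$ with $x_{i+1}\leq y_i$. Fix the initial pair, and let $A$ be the $\sigma$-compact set of all endpoints $y_k$ of chains starting there. We claim that $\supp(\mu)\subseteq I^-(A)$.

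If $(x,y)\in\Gamma$ and $x\in J^-(A)$, then $y\in A$. Hence $\mu(J^-(A))\leq\nu(A)=\bar\pi(J^-(A)\times A)$, which means that $\bar\pi$ sends all the mass of $J^-(A)$ to $A$. The set $\supp(\mu)\cap I^-(A)$ is non-empty and relatively open in $\supp(\mu)$. Let $x$ be in its closure. Every neighborhood of $x$ meets $I^-(A)$ in a set of positive $\mu$-measure. So there are $(x_k',y_k')\in\supp(\bar\pi)$ with $x_k'\to x$ and $y_k'\in A$. Pick $x'\ll x$; then $y_k'\geq x'$ for large $k$. If no $y_k'$ were in $I^+(x)$, then by Step 1 a subsequence would converge to some $y\notin I^+(x)$ with $(x,y)\in\supp(\bar\pi)$, which is impossible. Thus $x\in I^-(A)$, and the claim follows from connectedness.

\medskip
\noindent\textbf{Step 3: Rockafellar's function.} Fix $(x_0,y_0)\in\Gamma$ and put
\begin{align*}
\varphi(x):=\sup\sum_{i=0}^k\big(c_2(x_i,y_i)-c_2(x_{i+1},y_i)\big),\qquad x_{k+1}:=x,
\end{align*}
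the supremum being over all chains starting at $(x_0,y_0)$. This function is $c_2$-convex, it satisfies \eqref{support} for all $(x,y)\in\Gamma$, and $\varphi(x_0)=0$ by cyclical monotonicity. Step 2 gives $\varphi>-\infty$ on $\supp(\mu)$. For $(x,y)\in\Gamma$, Step 2 also gives a chain starting at $(x,y)$ whose endpoint lies in $I^+(x_0)$. Iterating \eqref{support} along it bounds $\varphi(x)$ from above. Hence $\Gamma\subseteq\partial_{c_2}\varphi$.
\end{proof}

\begin{proof}[Proof that (b) fails if (a) fails]
Let $\gamma$ be a future-inextendible causal curve with $P:=I^-(\gamma)\neq M$. Choose $x_0\in\partial P$, a point $y_\infty\gg x_0$, and an open coordinate ball $D\ni x_0$ with $\overline D\subseteq I^-(y_\infty)$. Note that $x_0,y_\infty\notin P$. By \eqref{growth}, $\tau\to\infty$ along $\gamma$. Exhausting $P$ by compact sets and choosing points slightly to the past of $\gamma$, we find $y_1\ll y_2\ll\cdots$ in $P\setminus\overline D$ with $\tau(y_k)\to\infty$ and $P=\bigcup_kI^-(y_k)$.

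Define $Y:D\to M$ as follows. On $D\setminus P$ put $Y:=y_\infty$. For $x\in D\cap P$ put $Y(x):=y_{k+1}$, where $k$ is the least index with $x\ll y_k$. Then $\tau\circ Y$ is locally bounded on $D\setminus\partial P$, an open dense subset of $D$. Summing bump functions with small coefficients, we get a probability measure $\mu$ with a smooth density which is positive exactly on $D\setminus\partial P$, and with $\tau\circ Y\in L^2(\mu)$. Let $\nu:=Y_\#\mu$. Then $\supp(\mu)=\overline D$ is connected and disjoint from $\supp(\nu)$. The pair is strictly timelike, since $(\Id\times Y)_\#\mu$ is concentrated on the closed set
\begin{align*}
(\overline D\times\{y_\infty\})\cup\bigcup_{k\in\N}J^-(y_k)\times\{y_{k+1}\}\subseteq I^+.
\end{align*}

Suppose that an optimal coupling $\pi$ has a $\pi$-solution $\varphi$. The points $y_k$, $k\in\N$, can receive mass only from $P$, and their total mass is $\mu(P)$. So $\pi$ sends all the mass of $P$ to these points. Each closed set $J^-(y_k)\subseteq P$ misses $x_0$, while every neighborhood of $x_0$ meets $P$ in a set of positive $\mu$-measure. Hence there are $(x_k,y_k')\in\partial_{c_2}\varphi$ with $x_k\to x_0$ and $\ell_k:=c_1(x_k,y_k')\to\infty$. There is also a pair $(x,y)\in\partial_{c_2}\varphi$ with $x\gg x_0$, so $\varphi(x_k)$ is bounded below by \eqref{support}.

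We conclude by the argument of Figalli and Gigli \cite{FG}. Fix a small $\theta>0$, and let $p_k$ be the point with $c_1(x_k,p_k)=\theta$ on a minimizer from $x_k$ to $y_k'$. By \eqref{compare}, a subsequence of $(p_k)$ converges to some $p\in D$. If $x'\ll p$ and $\tau(p)-\tau(x')<\theta/2$, then $c_1(x',y_k')\leq\ell_k-\theta/2$ for large $k$ in this subsequence, and
\begin{align*}
\varphi(x')\geq\varphi(x_k)+\ell_k^2-(\ell_k-\theta/2)^2\to\infty.
\end{align*}
So $\varphi=\infty$ on a non-empty open subset of $D$. But a $\pi$-solution is finite $\mu$-a.e.
\end{proof}

\section{Appendix}

\subsection{Null boxes}

\begin{lemma}\label{boxes}
Every $x_*\in M$ is the center of arbitrarily small null boxes. In Minkowski space with $\tau=2x_0$, every cube $(-r,r)^{n+1}$ in the chart $(t,s,z)=(2x_0,x_1-x_0,x_2,\dots,x_n)$ is a null box.
\end{lemma}

\begin{proof}
Choose coordinates $(s,z)$ centered at $x_*$ on the spacelike hypersurface $\{\tau=\tau(x_*)\}$. Along this hypersurface, near $x_*$, choose a smooth future null vector field orthogonal to the level sets of $s$. The geodesics with these initial velocities foliate a neighborhood of $x_*$. Extend $s$ and $z$ to be constant along them and put $t:=\tau-\tau(x_*)$. This is a chart near $x_*$, and $\partial_t$ is future null.

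For a variation through affinely parametrized null geodesics, the scalar product of the velocity with the variation field is constant along each geodesic. For variations within a level set of $s$ it vanishes initially. Hence $\ker ds=\partial_t^\perp$, and after possibly replacing $s$ by $-s$ we have a null chart. Choose a cube $W$ in it, then a causally convex neighborhood $V$ of $x_*$ by strong causality, and finally $Q$.

In Minkowski space the given chart is a global null chart. For $V$ we take a large chronological diamond.
\end{proof}

\subsection{A flat function}

\begin{lemma}\label{flat}
Let $U_0\subseteq\R^2$ be open, and let $1\leq w_1\leq w_2\leq\cdots$ be continuous functions on $U_0$. Then there is $\eta\in C^\infty(\R^2)$, positive on $U_0$ and zero elsewhere, such that $w_N|D^\alpha\eta|$ is bounded on $U_0$ for all $N$ and $\alpha$.
\end{lemma}

\begin{proof}
Take non-negative functions $\chi_i\in C_c^\infty(U_0)$ whose sets of positivity cover $U_0$. Choose $\ep_i>0$ with $\ep_iw_i|D^\alpha\chi_i|\leq2^{-i}$ for $|\alpha|\leq i$. The series $\eta:=\sum_i\ep_i\chi_i$ converges in $C^\infty$. For fixed $N$ and $\alpha$, the terms with $i\geq\max\{N,|\alpha|\}$ contribute at most $1$ to $w_N|D^\alpha\eta|$. The finitely many other terms have compact support in $U_0$.
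\end{proof}

\end{document}
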